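# Top-$K$ Sampling Needs Exponentially Many Gaussians

Claude

*Autonomous unpublished manuscript*

## Abstract

The multiplicative Gaussian particle filter is analyzed with an unbiased sampler, but it is run with *top-$K$ sampling*, which keeps the $K$ heaviest terms of each product. We determine how large $K$ must be for this rule to approximate the Bayes filter over $T$ steps. For invertible linear Gaussian dynamics observed through a Gaussian location mixture, there is a sharp threshold at $K=e^{hT}$, where $h>0$ is the entropy rate of the mixture labels given the observations. Above the threshold, the error is exponentially small. Below it, the time-averaged total variation error of the belief about the *current state* exceeds a constant independent of $K$ and $T$. We next describe the failure when the dynamics are weak. Lastly, we show that unbiased sampling is consistent uniformly in $T$, and that top-$K$ sampling finds the most probable hypothesis with only $\exp(\tilde O(\sqrt T))$ terms.

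## 1 Introduction

A Bayes filter that represents its belief by a weighted sum of Gaussians must keep reducing that sum, since every observation multiplies the number of terms. Su, Lee and Zhang (2020) propose to reduce it by unbiased sampling, and their analysis concerns this choice. In their experiments they find it better to keep the $K$ largest terms. They call this top-$K$ sampling, note that it is biased, and leave it unanalyzed.

There are two reasons to expect the bias to be harmless. The rule discards as little mass as possible at every step, and the Bayes filter forgets old errors. Together these suggest that a large enough $K$ should work for every horizon.

In this paper, we show that it does not. The number of terms must grow exponentially with the horizon, and we identify the exponent. The result holds for data generated by the model itself, in every dimension and at every noise level, and it covers the random-walk motion used in localization. Informally, forgetting is the cause. Hypotheses that differ only in the distant past make almost the same predictions, so the data never separate them, and they take up the room needed for recent alternatives.

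We first show that a list of subexponential size must discard a constant fraction of its mass at a constant fraction of the steps. This alone does not make the belief wrong: we exhibit another pruning rule that also loses almost all the posterior mass and is accurate. The main step is a lemma showing that discarding *by rank* distorts the law of the current state, by an amount independent of $K$. We then specialize to weak dynamics, where the belief is tempered or collapses to a single Gaussian. Finally, we compare top-$K$ sampling with other reduction rules.

## 2 Background

We consider a state $x_t\in\mathbb R^d$ with transition and observation functions

$$
p(x_t\mid x_{t-1})=\mathcal N(x_t;Ax_{t-1},Q),\qquad
p(z_t\mid x_t)=\sum_{j=1}^m p_j\,\mathcal N(z_t;x_t+\mu_j,R).
$$

Here $Q,R\succ0$, $m\ge2$, all $p_j>0$, and the $\mu_j$ are distinct. Known controls shift all means equally, so we omit them. The prior is $\mathcal N(0,P)$, where $P$ is the steady-state Kalman covariance for $(A,Q,R)$.

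The *label* $s_t\in[m]$ is the component that generated $z_t$. A *hypothesis* is a sequence $\sigma\in[m]^t$, and $\pi_t(\sigma)$ is its posterior probability. The exact belief $bel_t$ is a mixture with one Gaussian per hypothesis. All these Gaussians have covariance $P$, so the max-norm reweighting used by Su et al. does not change their ranking.

> **Algorithm 1: The top-$K$ filter**
>
> 1. Let $L_0$ contain only the empty hypothesis.
> 2. At time $t$, form the *candidates* $L_{t-1}\times[m]$ and compute their weights.
> 3. Let $L_t$ be the $K$ heaviest candidates, or all of them if there are fewer. Break ties lexicographically.
> 4. Return the normalized sum $\widetilde{bel}_t$ of the terms in $L_t$.

As in Su et al., terms are never merged. We measure the error by

$$
\mathcal E(K,T)=\frac1T\sum_{t=1}^T\mathbb E\,\mathrm{TV}(bel_t,\widetilde{bel}_t),
$$

with the data drawn from the model. Only the marginal law of $x_t$ enters this quantity.

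### 2.1 Related Works

Keeping the heaviest hypotheses is an old rule. It appears in multiple hypothesis tracking (Reid, 1979), in switching systems (Tugnait, 1982), as the M-algorithm of sequential decoding (Anderson and Mohan, 1984), and in recent robust Kalman filters (Cloez et al., 2022).

Its known justifications concern a single truncation or a fixed horizon. Vo, Vo and Phung (2014) show that it minimizes the $L_1$ truncation error. Saeedi et al. (2017) derive it variationally and observe that it becomes exact as $K\to\infty$. Duran-Martin (2026) derives it as a projection of the predictive distribution. Practitioners have long combined hypotheses that differ only in old labels (Singer, Sea and Housewright, 1974), and Fearnhead and Clifford (2003) give an unbiased alternative to truncation.

That a list needs exponential size to contain the *entire* true sequence is the strong converse of source coding. A version for tracking appears in arXiv:2612.16082. Such bounds do not address the belief about the current state, and we know of no earlier lower bound on its error that is uniform in $K$.

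For unbiased particle filters, horizon-independent guarantees go back to Del Moral and Guionnet (2001) and van Handel (2009). Theorem 4 adapts this line of argument and is included for comparison.

## 3 Theoretical Analysis: General Case

We first put the filter in a compact form and identify the exponent $h$. We then bound the bias of one truncation and prove the threshold. Constants $c,C>0$ may change between occurrences, and never depend on $K$, $t$ or $T$.

### 3.1 Innovations Form

Let $\Pi=APA^\top+Q$, $S=\Pi+R$, $G=\Pi S^{-1}$ and $\Phi=(I-G)A$. The matrices $G$ and $I-G$ are invertible. The steady-state equation

$$P=\Phi P\Phi^\top+(I-G)Q(I-G)^\top+GRG^\top$$

gives $\|\Phi^k\|\le C\rho^k$ for some $\rho<1$. Subtracting $\mu_1$ from the data, we assume $\mu_1=0$.

By the Kalman recursion, the Gaussian attached to $\sigma$ has mean $\bar x_t-b_t(\sigma)$, where $\bar x_0=b_0=0$ and

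$$\bar x_t=\Phi\bar x_{t-1}+Gz_t,\qquad b_t=\Phi b_{t-1}+G\mu_{\sigma_t}.$$

Every *offset* $b_t(\sigma)$ lies in the compact set $\mathcal B=\{\sum_{k\ge0}\Phi^kG\mu_{j_k}:j_k\in[m]\}$. Put

$$y_t=S^{-1/2}(z_t-A\bar x_{t-1}),\quad u(b,j)=S^{-1/2}(\mu_j-Ab),\quad u_t(\sigma)=u(b_{t-1}(\sigma),\sigma_t),$$

and let $U$ bound $|u|$ on $\mathcal B\times[m]$. The sequences $y_{1:t}$ and $z_{1:t}$ determine each other. The innovations under the true labels are white, so

$$y_t=u_t(s)+\xi_t, \tag{1}$$

where the $\xi_t$ are independent standard Gaussians, independent of $s$. Hence $\pi_t(\sigma)\propto e^{W_t(\sigma)}$, with

$$
W_t(\sigma)=\sum_{n\le t}\log w_{\sigma_n}(b_{n-1}(\sigma),y_n),\qquad
w_j(b,y)=p_j\,e^{\langle y,u(b,j)\rangle-|u(b,j)|^2/2}.
$$

For $b\in\mathcal B$ we have

$$|\log w_j(b,y)|\le C(1+|y|). \tag{2}$$

**Definition 1 (Offset measures).** Let $\nu_t$ be the law of $b_t(\sigma)$ under $\pi_t$, and let $\tilde\nu_t$ be its law under $\pi_t(\cdot\mid L_t)$. For a probability measure $\nu$ on $\mathcal B$, define

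$$
Z_\nu(y)=\sum_j\int w_j(b,y)\,d\nu(b),\qquad
(F_y\nu)(g)=\frac{1}{Z_\nu(y)}\sum_j\int w_j(b,y)\,g(\Phi b+G\mu_j)\,d\nu(b),
$$

and let $f_\nu(y)=Z_\nu(y)\,\mathcal N(y;0,I)$.

The exact update is $\nu_{t+1}=F_{y_{t+1}}\nu_t$. Given the past, $y_{t+1}$ has density $f_{\nu_t}$. By (2), this density is bounded below on each bounded set, uniformly in the past.

**Definition 2 (Discrepancies).** Let

$$D(\nu,\nu')=\mathrm{TV}\big(\nu*\mathcal N(0,P),\,\nu'*\mathcal N(0,P)\big),\qquad J(\nu,\nu')=\mathrm{KL}(f_\nu\,\|\,f_{\nu'}).$$

The filtering error at time $t$ is $D_t=D(\nu_t,\tilde\nu_t)$.

**Lemma 1.** *Let $\eta>0$.*

*(i) Given $\Lambda>0$ and a compact set $\mathcal G\subset C(\mathcal B)$, there is $\eta'>0$ such that $D(\nu,\nu')\le\eta'$ implies $|\nu(g)-\nu'(g)|\le\eta$ for all $g\in\mathcal G$, and $D(F_y\nu,F_y\nu')\le\eta$ for all $|y|\le\Lambda$.*

*(ii) We have $J\le\eta+C_\eta D$. If $A$ is invertible, then also $D\le\eta+C_\eta J$.*

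*Proof.* The probability measures on $\mathcal B$ form a weakly compact set. The maps $D$, $J$ and $(y,\nu)\mapsto F_y\nu$ are continuous, by (2) and dominated convergence. Gaussian convolution is injective, so $D$ vanishes exactly on the diagonal.

The characteristic function of $f_\nu$ is the product of a Gaussian factor, a fixed factor that is nonzero near the origin, and the characteristic function of $-S^{-1/2}Ab$, which is entire. So for invertible $A$, the map $J$ also vanishes exactly on the diagonal. All the claims follow by compactness. ∎

### 3.2 The Entropy Rate

Write $H$ for Shannon entropy, and let $\iota_t=-\log\pi_t(s_{1:t})$, so that $\mathbb E\iota_t=H(s_{1:t}\mid z_{1:t})$.

**Lemma 2.** *The limit $h=\lim_t\mathbb E\iota_t/t$ exists and is positive. For every $\delta>0$ and all $t\le T$,*

$$\mathbb P(|\iota_t-ht|\ge\delta T)\le C_\delta e^{-c_\delta T}.$$

*Proof.* By (1),

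$$
\iota_t=\log\sum_\sigma\exp\sum_{n\le t}\Big(\log\frac{p_{\sigma_n}}{p_{s_n}}+\langle\xi_n,\Delta_n\rangle-\tfrac12|\Delta_n|^2\Big),\qquad \Delta_n=u_n(\sigma)-u_n(s).
$$

Here $\Delta_n=\sum_{k<n}\Psi_k(\mu_{\sigma_{n-k}}-\mu_{s_{n-k}})$ for fixed matrices with $\|\Psi_k\|\le C\rho^k$.

In $\iota_{t+t'}$, delete from each $\Delta_n$ with $n>t$ the terms with $n-k\le t$. Every exponent changes by at most $C\sum_{k\ge1}\rho^k(1+|\xi_{t+k}|)$. The sum then factorizes, and its logarithm is $\iota_t$ plus a copy of $\iota_{t'}$. Thus $|\mathbb E\iota_{t+t'}-\mathbb E\iota_t-\mathbb E\iota_{t'}|\le C$, and Fekete's lemma gives $\mathbb E\iota_t=ht+O(1)$.

Given $s$, the variable $\iota_t$ is $2U\sqrt t$-Lipschitz in $\xi$. Changing one label $s_n$ changes every exponent by at most $C\sum_{k\ge0}\rho^k(1+|\xi_{n+k}|)$, so it changes $\mathbb E[\iota_t\mid s]$ by at most $C$. Gaussian concentration and McDiarmid's inequality give the tail bound.

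Finally, $\mathbb E\iota_t\ge\sum_nH(s_n\mid y_{1:t},(s_k)_{k\ne n})$. Given the other labels, the $m$ possible laws of $y_{1:t}$ are Gaussians with identity covariance whose means lie within distance $C$ of each other. With probability at least $1/2$, all $m$ posterior probabilities of $s_n$ therefore exceed a fixed positive constant. Each summand is at least $c$, so $h>0$. ∎

### 3.3 The Bias of One Truncation

Different candidates can have equal or nearly equal offsets, so errors in their weights could cancel in the belief. We first find two regions of $\mathcal B$ where this cannot happen.

**Lemma 3.** *Let $A$ be invertible. There are a label $j_*$, a unit vector $v$, a number $\gamma>0$, points $b^\pm\in\mathcal B$, and continuous functions $g_\pm:\mathbb R^d\to[0,1]$ equal to $1$ near $b^\pm$, with the following properties.*

*(a) The numbers $\langle v,S^{-1/2}\mu_j\rangle$ are distinct.*

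*(b) If $g_+(b)>0$ and $g_-(b')>0$, then $\langle v,u(b,j_*)-u(b',j_*)\rangle\ge\gamma$.*

*(c) If $g_+(b)+g_-(b)>0$ and $\Phi b+G\mu_{j_*}=\Phi b'+G\mu_j$ with $b'\in\mathcal B$, then $j=j_*$ and $b'=b$.*

*Proof.* Choose $\omega$ so that the numbers $\langle\omega,G\mu_j\rangle$ are distinct. Let $j_*$ give the largest of them, with gap $\gamma_0$ to the next. Let $b^+$ maximize $\langle\omega,\Phi b\rangle$ on $\mathcal B$, and set $V=\{b:\langle\omega,\Phi(b^+-b)\rangle<\gamma_0\}$. For $b\in V$, $b'\in\mathcal B$ and $j\ne j_*$,

$$\langle\omega,\Phi b'+G\mu_j\rangle\le\langle\omega,\Phi b^++G\mu_{j_*}\rangle-\gamma_0<\langle\omega,\Phi b+G\mu_{j_*}\rangle.$$

Since $\Phi$ is invertible, (c) holds for any $g_\pm$ supported in $V$.

Changing one remote label in the series for $b^+$ gives a point $b^-\in\mathcal B\cap V$ different from $b^+$. Then $u(b^+,j_*)\neq u(b^-,j_*)$. Choose a generic unit vector $v$ with $\langle v,u(b^+,j_*)-u(b^-,j_*)\rangle>0$, and take $g_\pm$ with small enough supports. ∎

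The next lemma is the key step. It says that the cutoff cannot remove the correct fraction of mass from both regions for every observation.

**Lemma 4.** *Let $A$ be invertible and $\alpha,\lambda>0$. There are $\varepsilon,\eta,\Lambda>0$, independent of $K$, with the following property. Consider a list of $K$ entries with offsets $b_i\in\mathcal B$ and normalized weights $q_i\ge\alpha/K$, such that $\nu=\sum_iq_i\delta_{b_i}$ satisfies $\nu(g_\pm)\ge\lambda$. Let $\tilde F_y$ be the offset measure after one top-$K$ step with observation $y$. Then*

$$D(F_y\nu,\tilde F_y)>\varepsilon$$

*for all $y$ in some ball of radius $\eta$ contained in $\{|y|\le\Lambda+1\}$.*

*Proof.* Candidate $(i,j)$ has weight $q_iw_j(b_i,y)$. Let $\theta(y)$ be the logarithm of the $K$-th largest weight, and let $\ell(y)$ be the discarded fraction of the total weight. Every log-weight is affine in $y$ with slope of norm at most $U$. Hence $\theta$ is $U$-Lipschitz, and $\log(1-\ell)$ and $\ell$ are $2U$-Lipschitz.

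*Step 1: three observations.* At least $K$ candidates are discarded. By (2) and $q_i\ge\alpha/K$, there is $\kappa=\kappa(\alpha)>0$ with $\ell(\pm v)\ge2\kappa$.

Top-$K$ keeps at least as much weight as the $K$ candidates with any one label. By Lemma 3(a), one label carries all but a fraction $Ce^{-c\Lambda}$ of the weight at $y=\Lambda v$, and likewise at $y=-\Lambda v$. Fix $\Lambda>1$, depending only on $\kappa$ and the model, so that $\ell(\pm\Lambda v)\le\kappa$. Put

$$N=\lceil2U\Lambda/\gamma\rceil,\qquad\Delta=\frac{\kappa}{4N},\qquad\eta=\min\Big\{1,\frac{\Delta}{4U},\frac{\gamma}{16U}\Big\}.$$

Clip the function $\tau\mapsto\ell(\tau v)$ to the range $[\kappa,2\kappa]$, and split $[1,\Lambda]$ into $N$ equal intervals. Across one of them, say $[\tau_3,\tau_1]$, the clipped function drops by at least $4\Delta$. Let $l$ be the midpoint of this drop. Then

$$\ell(\tau_1v)\le l-2\Delta,\qquad \ell(\tau_3v)\ge l+2\Delta.$$

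By continuity, $\ell(\tau_2v)=l$ for some $\tau_2\in[-\Lambda,-1]$. So any points $y^1,y^2,y^3$ with $|y^k-\tau_kv|\le\eta$ satisfy

$$\ell(y^1)+\Delta\le\ell(y^2)\le\ell(y^3)-\Delta. \tag{3}$$

*Step 2: what accuracy implies.* Define

$$X_\pm(y)=\sum_iq_i\,g_\pm(b_i)\,\mathbf 1\{(i,j_*)\text{ is discarded at }y\}.$$

Define test functions by $\psi_{\pm,y}(\Phi b+G\mu_{j_*})=g_\pm(b)/w_{j_*}(b,y)$ for $b\in\mathbb R^d$. By Lemma 3(c), they vanish at the offset of every candidate whose label is not $j_*$. Therefore

$$
(F_y\nu)(\psi_{\pm,y})=\frac{\nu(g_\pm)}{Z_\nu(y)},\qquad
\tilde F_y(\psi_{\pm,y})=\frac{\nu(g_\pm)-X_\pm(y)}{Z_\nu(y)(1-\ell(y))}.
$$

The difference of these two numbers, multiplied by $Z_\nu(y)(1-\ell(y))$, equals $X_\pm(y)-\ell(y)\nu(g_\pm)$. For $|y|\le\Lambda+1$, the test functions form a compact subset of $C(\mathcal B)$, and $Z_\nu(y)$ is uniformly bounded. By Lemma 1(i), there is $\varepsilon>0$, independent of the list, such that for these $y$

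$$D(F_y\nu,\tilde F_y)\le\varepsilon\quad\Longrightarrow\quad|X_\pm(y)-\ell(y)\nu(g_\pm)|<\lambda\Delta/2. \tag{4}$$

*Step 3: a contradiction.* Suppose that each of the three balls contains a point $y^k$ with $D(F_{y^k}\nu,\tilde F_{y^k})\le\varepsilon$. By (3) and (4),

$$X_-(y^2)>X_-(y^1),\qquad X_+(y^3)>X_+(y^2).$$

So some candidate $(i,j_*)$ with $g_-(b_i)>0$ is kept at $y^1$ and discarded at $y^2$. Likewise, some candidate $(i',j_*)$ with $g_+(b_{i'})>0$ is kept at $y^2$ and discarded at $y^3$. Write $u^-=u(b_i,j_*)$ and $u^+=u(b_{i'},j_*)$. Comparing their log-weights with the cutoff gives

$$\langle y^1-y^2,u^-\rangle\ge\theta(y^1)-\theta(y^2),\qquad\langle y^2-y^3,u^+\rangle\ge\theta(y^2)-\theta(y^3).$$

Adding these and using the Lipschitz bound on $\theta$, we obtain

$$\langle y^1-y^2,u^+-u^-\rangle\le2U|y^1-y^3|.$$

Since $\tau_1-\tau_2\ge2$, Lemma 3(b) shows that the left side is at least $2\gamma-4U\eta\ge7\gamma/4$. The right side is at most $2U(\Lambda/N+2\eta)\le5\gamma/4$. This is a contradiction. ∎

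### 3.4 The Threshold

**Theorem 1.** *Let $A$ be invertible and $\delta>0$. There are $c>0$ and $T_0$, depending only on $\delta$ and the model, such that the following hold for all $T\ge T_0$.*

*(a) If $K\ge e^{(h+\delta)T}$, then $\mathbb E\,\mathrm{TV}(bel_t,\widetilde{bel}_t)\le e^{-cT}$ for every $t\le T$.*

*(b) If $1\le K\le e^{(h-\delta)T}$, then $\mathcal E(K,T)\ge c$.*

*In particular, $\inf_K\liminf_{T\to\infty}\mathcal E(K,T)>0$.*

*Proof.* (a) We have $D_t\le1-\pi_t(L_t)$, and the right side has mean $\mathbb P(s_{1:t}\notin L_t)$. A candidate with posterior probability at least $1/K$ is never discarded. So this probability is at most $\sum_{n\le T}\mathbb P(\iota_n>\log K)$, which is exponentially small by Lemma 2.

(b) Write $\mathcal E=\mathcal E(K,T)$, and let $\ell_t$ be the fraction of the candidate weight discarded at time $t$.

*Step 1: mass is often discarded.* By Lemma 2, there is $c_1>0$ such that, for large $T$,

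$$\mathbb E\,\pi_T(L_T)\le\mathbb P\big(\iota_T<(h-\delta/2)T\big)+Ke^{-(h-\delta/2)T}\le e^{-c_1T}. \tag{5}$$

On the other hand,

$$\pi_t(L_t)=\pi_{t-1}(L_{t-1})\,(1-\ell_t)\,\frac{f_{\tilde\nu_{t-1}}(y_t)}{f_{\nu_{t-1}}(y_t)}.$$

Taking logarithms and applying Jensen's inequality to (5), we get

$$c_1T\le\sum_{t\le T}\mathbb E[-\log(1-\ell_t)]+\sum_{t<T}\mathbb E\,J(\nu_t,\tilde\nu_t).$$

Since $\ell_t\le1-1/m$, we have $-\log(1-\ell_t)\le m\ell_t$. By Lemma 1(ii), the second sum is at most $T(c_1/4+C\mathcal E)$. If $C\mathcal E\ge c_1/4$, we are done. Otherwise, with $a=c_1/(4m)$, the average of $\mathbb E\ell_t$ is at least $2a$, and so

$$\sum_{t\le T}\mathbb P(\ell_t\ge a)\ge aT. \tag{6}$$

When $\ell_t\ge a$, some discarded candidate has a share of at least $a/(mK)$. The list then has exactly $K$ entries, each of normalized weight at least $\alpha/K$, where $\alpha=a/m$.

*Step 2: both regions have mass.* Choose $n_0$ so large that $g_\pm(b_t(\sigma))=1$ whenever $\sigma_t,\dots,\sigma_{t-n_0+1}$ are the first $n_0$ labels in the series for $b^\pm$. By (2), for $t\ge n_0$,

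$$\nu_t(g_\pm)\ge\exp\Big(-C\sum_{t-n_0<n\le t}(1+|y_n|)\Big).$$

By (1), there is $\lambda>0$ with $\mathbb P(\min_\pm\nu_t(g_\pm)<2\lambda)\le a/4$ for all $t\ge n_0$.

*Step 3: an accurate step is often followed by an inaccurate one.* Take $\varepsilon,\eta,\Lambda$ from Lemma 4. By Lemma 1(i), there is $\varepsilon_1>0$ such that $D_t\le\varepsilon_1$ implies

$$|\nu_t(g_\pm)-\tilde\nu_t(g_\pm)|\le\lambda,\qquad D(F_y\nu_t,F_y\tilde\nu_t)\le\varepsilon/2\quad\text{for }|y|\le\Lambda+1.$$

The event $\{\ell_t\ge a,\ \min_\pm\nu_t(g_\pm)\ge2\lambda,\ D_t\le\varepsilon_1\}$ is determined by $y_{1:t}$, and on it Lemma 4 applies to $L_t$. The next observation falls in the resulting ball with conditional probability at least a constant $c_2>0$. When it does, the triangle inequality gives $D_{t+1}\ge\varepsilon/2$. Hence

$$\mathbb ED_{t+1}\ge\frac{c_2\varepsilon}{2}\Big(\mathbb P(\ell_t\ge a)-\frac a4-\frac{\mathbb ED_t}{\varepsilon_1}\Big).$$

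Summing over $n_0\le t<T$ and using (6), we obtain for $T\ge4n_0/a$

$$\mathcal E\ge\frac{c_2\varepsilon}{2}\Big(\frac a2-\frac{\mathcal E}{\varepsilon_1}\Big).$$

This bounds $\mathcal E$ below by a positive constant. ∎

By Lemma 1(ii), part (b) also gives $\sum_{t\le T}\mathbb EJ(\nu_t,\tilde\nu_t)\ge c'T$. Below the threshold, the filter's predictions of the observations therefore have linear regret in logarithmic loss.

## 4 Theoretical Analysis: Weak Dynamics

The constant in Theorem 1(b) comes from compactness and is not explicit. For small $A$, we can say what the filter computes instead of the belief.

### 4.1 Collapse to One Gaussian

When $T\gg\log K$, keeping $K$ terms is almost the same as keeping one.

**Theorem 2.** *Fix $Q,R,p,\mu$. For every $\varepsilon>0$ there is $\varepsilon'>0$ such that, if $\|A\|+(\log K)/T\le\varepsilon'$, then the time-averaged expected total variation distance between the top-$K$ and top-$1$ beliefs is at most $\varepsilon$.*

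*Proof.* Since $(Q^{-1}+R^{-1})^{-1}\preceq P\preceq R$, all constants below are uniform for small $A$. We have $u(b,j)=u^0_j+O(\|A\|)$, where $u_j^0=(Q+R)^{-1/2}\mu_j$. Define $w^0_j(y)$ like $w_j(b,y)$, with $u_j^0$ in place of $u(b,j)$. Then

$$|\log w_j(b,y)-\log w_j^0(y)|\le\chi(y):=C\|A\|(1+|y|).$$

Let $j(y)$ maximize $w_j^0(y)$. It is unique outside finitely many fixed hyperplanes.

Normalize the weights in $L_{t-1}$. Let $\tilde Z_t(y)$ be the total weight kept if $y_t=y$, and let $\phi_t(y)$ be the fraction of it carried by labels other than $j(y)$. Put

$$\Gamma_t(y)=\log\big(\tilde Z_t(y)/w^0_{j(y)}(y)\big)+\chi(y).$$

Keeping all candidates with label $j(y)$ is feasible, so $\Gamma_t\ge0$. Moreover,

$$\prod_t\tilde Z_t(y_t)=\sum_{\sigma\in L_T}e^{W_T(\sigma)}\le K\prod_tw^0_{j(y_t)}(y_t)\,e^{\chi(y_t)}.$$

The time average of $\mathbb E\Gamma_t(y_t)$ is therefore at most $(\log K)/T+C\|A\|$.

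Fix $\eta\in(0,1)$ and a unit vector $v$ with the numbers $\langle v,u_j^0\rangle$ distinct. Suppose that $j(y\pm\eta v)=j(y)$. Take the set of candidates kept at $y$, evaluate its weight relative to $w^0_{j(y)}$ at the two shifted points, and average. The contribution of label $j$ is multiplied by at least $e^{-C\|A\|}\cosh(\eta\langle v,u_j^0-u^0_{j(y)}\rangle)$. Top-$K$ does at least as well as this set at each shifted point. Using $\Gamma_t\ge0$, we get

$$c\eta^2\phi_t(y)\le\Gamma_t(y+\eta v)+\Gamma_t(y-\eta v)+C\|A\|.$$

The condition on $j(y)$ fails at $y_t$ with probability at most $C\eta$. The conditional density of $y_t$ is bounded above and below on $\{|y|\le\Lambda+1\}$, for any fixed $\Lambda$. Hence

$$\mathbb E\phi_t(y_t)\le\mathbb P(|y_t|>\Lambda)+C\eta+C_\Lambda\eta^{-2}\big(\mathbb E\Gamma_t(y_t)+\|A\|\big).$$

Choosing $\Lambda$, then $\eta$, then $\varepsilon'$ makes the time average as small as we wish. Finally, $b_t(\sigma)=G\mu_{\sigma_t}+O(\|A\|)$, so

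$$D(\tilde\nu_t,\delta_{G\mu_{j(y_t)}})\le\phi_t(y_t)+C\|A\|.$$

The same bounds hold for $K=1$, and the triangle inequality finishes the proof. ∎

### 4.2 Tempering

For $A=0$ we can describe the whole range below the threshold. The $y_t$ are then i.i.d., and $\pi_T=r_1\otimes\dots\otimes r_T$ with $r_t(j)\propto w_j(0,y_t)$. The exact belief is $\sum_jr_T(j)\,\mathcal N(G(z_T-\mu_j),P)$.

For a distribution $r$, write $r^{(\beta)}\propto r^\beta$. The entries of $r_1$ are almost surely distinct. So $h(\beta)=\mathbb EH(r_1^{(\beta)})$ decreases continuously and strictly from $h$ to $0$ as $\beta$ runs over $[1,\infty)$.

**Theorem 3.** *Let $A=0$ and $\beta>1$. If $T\to\infty$ and $(\log K)/T\to h(\beta)$, then*

$$\mathbb E\,\mathrm{TV}\Big(\widetilde{bel}_T,\ \sum_jr_T^{(\beta)}(j)\,\mathcal N(G(z_T-\mu_j),P)\Big)\to0.$$

*Proof.* We follow the relative entropy method of Csiszár (1984). Almost surely there are no ties. Since $\pi_T$ is a product, every prefix of one of its $K$ most probable sequences is among the $K$ most probable prefixes. So $L_T$ consists exactly of the $K$ most probable sequences. Let $e^\theta$ be the least of their probabilities.

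Put $\psi=\mathbb E\log\sum_jr_1(j)^\beta$ and $g(\beta)=\mathbb E\sum_jr_1^{(\beta)}(j)\log r_1(j)$, so that $h(\beta)=\psi-\beta g(\beta)$. For $1<\beta'<\beta$, apply the law of large numbers to a draw from $\pi_T^{(\beta')}$. With probability tending to one, at least $e^{T(h(\beta')-o(1))}>K$ sequences satisfy $\log\pi_T\ge T(g(\beta')-o(1))$. Letting $\beta'\uparrow\beta$ gives $\theta\ge Tg(\beta)-o_{\mathbb P}(T)$.

For $q=\pi_T(\cdot\mid L_T)$, it follows that

$$
\begin{aligned}
\mathrm{KL}(q\,\|\,\pi_T^{(\beta)})&=(1-\beta)\,\mathbb E_q\log\pi_T-\log\pi_T(L_T)+\sum_t\log\sum_jr_t(j)^\beta\\
&\le-\beta\theta-\log K+T\psi+o_{\mathbb P}(T)\le o_{\mathbb P}(T).
\end{aligned}
$$

The left side is at least $\sum_t\mathrm{KL}(q_t\|r_t^{(\beta)})$, where $q_t$ is the marginal of $\sigma_t$ under $q$. By Pinsker's inequality and boundedness, $T^{-1}\sum_t\mathbb E\,\mathrm{TV}(q_t,r_t^{(\beta)})\to0$. Permuting the observations permutes the coordinates of $L_T$, so all $T$ summands are equal. The summand $t=T$ gives the claim. ∎

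## 5 Application to the Choice of a Reduction Rule

### 5.1 Two Consistent Rules

The exponential cost belongs to top-$K$ sampling and not to the filtering problem. We compare it with two other rules that store at most $K$ terms.

*Unbiased sampling* is the rule of Su et al. It draws $K$ candidates independently in proportion to their weights, and gives them equal weight.

*Restarting* keeps only the heaviest candidate at multiples of $\lfloor\log_mK\rfloor$, and discards nothing at other times.

**Theorem 4.** *Let $A$ be invertible. For either rule, $\lim_{K\to\infty}\sup_T\mathcal E(K,T)=0$.*

*Proof.* We use the relative entropy argument of Clark, Ocone and Coumarbatch (1999). Let $\mathsf P_\nu$ be the law of the observations when the initial offset has law $\nu$. Conditioning on the labels gives, for $b,b'\in\mathcal B$,

$$\mathrm{KL}(\mathsf P_{\delta_b}\|\mathsf P_{\delta_{b'}})\le\tfrac12\sum_{k\ge0}|S^{-1/2}A\Phi^k(b-b')|^2\le C_0.$$

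By joint convexity, $\mathrm{KL}(\mathsf P_\nu\|\mathsf P_{\nu'})\le C_0$ for all $\nu,\nu'$.

Let $\tilde\nu_t$ now denote the offset measure of the rule in question. Divide time into blocks $[n,n+N)$, with $n$ a multiple of $N$. Within each block, let $\bar\nu_t$ be the exact filter started from $\tilde\nu_n$. Given the observations and the algorithm's random choices up to time $n$, the future observations have law $\mathsf P_{\nu_n}$. By the chain rule, $\sum_t\mathbb EJ(\nu_t,\bar\nu_t)\le C_0$ over each block, and the sum is zero over the first block. Lemma 1(ii) gives, for every $T$ and $\eta>0$,

$$\frac1T\sum_{t\le T}\mathbb ED(\nu_t,\bar\nu_t)\le\eta+\frac{C_\eta C_0}{N}.$$

For restarting, take $N=\lfloor\log_mK\rfloor$. Then $\tilde\nu_t=\bar\nu_t$, and the claim follows.

For unbiased sampling, the Cauchy–Schwarz inequality bounds the expected $D$-error of one sampling step by $K^{-1/2}\int\sup_{b\in\mathcal B}\mathcal N(x;b,P)\,dx$. The $y_t$ are uniformly tight. For fixed $N$, Lemma 1(i) and induction within a block give $\sup_t\mathbb ED(\tilde\nu_t,\bar\nu_t)\to0$ as $K\to\infty$. Now let $N\to\infty$, and then $\eta\to0$. ∎

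Restarting also keeps at most $K$ hypotheses with their exact relative weights, so it also satisfies (5). Loss of posterior mass therefore cannot by itself prove Theorem 1(b).

### 5.2 Finding the Most Probable Hypothesis

Top-$K$ sampling is much better at search than at representing uncertainty.

**Theorem 5.** *For any $A$ and $\delta\in(0,1)$ there is $C_\delta$ with the following property. If $T\ge2$ and*

$$\log K\ge C_\delta\,T^{1/2}(\log T)^{1/4},$$

*then with probability at least $1-\delta$, the list $L_t$ contains every maximizer of $\pi_t$, for all $t\le T$.*

*Proof.* Give two hypotheses the same continuation. After $k$ steps, their vectors $u$ differ by at most $C\rho^k$. Their gains in $W$ up to any time at most $T$ therefore differ by at most $B=C(1+\max_{t\le T}|\xi_t|)$.

Suppose that a prefix of some maximizer is discarded at time $t$. This prefix is within $B$ of $\max W_t$, since otherwise replacing it would improve the maximizer. The same is then true of all $K$ kept hypotheses. Extend them by the last $T-t$ labels of a maximizer of $W_T$. This gives $K$ hypotheses within $2B$ of $\max W_T$. So for every $\beta>0$,

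$$\log K\le2\beta B+\log\sum_\sigma e^{\beta(W_T(\sigma)-\max W_T)}\le2\beta B+H(\pi_T^{(\beta)}), \tag{7}$$

because min-entropy is at most Shannon entropy.

We claim that $\mathbb EH(\pi_T^{(\beta)})\le CT/\beta$. The argument is in the spirit of the isolation lemma of Mulmuley, Vazirani and Vazirani (1987). Put $Y_t(\sigma)=\mu_{\sigma_t}-A\mu_{\sigma_{t-1}}$, with $\sigma_0=1$. Each $Y_t$ takes values in a fixed finite set, and $Y_{1:T}$ determines $\sigma$. From $b_t=\mu_{\sigma_t}-(I-G)S^{1/2}u_t$ we get

$$Y_t=S^{1/2}u_t-A(I-G)S^{1/2}u_{t-1},\qquad u_0=0.$$

In stacked form, $Y=Mu$ with $M$ invertible and $\|M\|\le C$.

Given $s$, the only random part of $W_T(\sigma)$ is $\langle\xi,u(\sigma)\rangle=\langle M^{-\top}\xi,Y(\sigma)\rangle$. The covariance of $M^{-\top}\xi$ is at least $cI$. We may therefore write this vector as $\zeta+\zeta'$, where $\zeta\sim\mathcal N(0,cI)$ is independent of $\zeta'$.

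Condition on everything except $\zeta_t$. Under $\pi_T^{(\beta)}$, the law of $Y_t$ has the form $q(v)\propto a_ve^{\beta\langle\zeta_t,v\rangle}$, with fixed $a_v>0$. Bounding Shannon entropy by Rényi entropy of order $1/2$,

$$H(q)\le\sum_{v\ne v'}\sqrt{q(v)q(v')}\le\sum_{v\ne v'}e^{-\frac12|\log(q(v)/q(v'))|}.$$

Each log-ratio is Gaussian with density at most $C/\beta$, so $\mathbb EH(q)\le C/\beta$. Subadditivity of entropy proves the claim.

Take $\beta=T^{1/2}(\log T)^{-1/4}$. Since $\mathbb EB\le C\sqrt{\log T}$, the right side of (7) has mean at most $CT^{1/2}(\log T)^{1/4}$. Markov's inequality finishes the proof. ∎

For invertible $A$ and $T^{1/2}(\log T)^{1/4}\ll\log K\ll T$, the list thus contains the exact most probable hypothesis at every step with high probability, while the error of the belief stays bounded away from zero.

## 6 Conclusions and Future Work

We have shown that top-$K$ sampling approximates the Bayes filter when $(\log K)/T$ stays above the conditional entropy rate of the labels, and fails when it stays below. Unbiased sampling needs a number of terms independent of the horizon. For any large fixed $K$, it therefore gives the more accurate belief over long horizons, whatever its disadvantage over short ones.

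Three questions remain open. Our model has a common component covariance and is correctly specified, so the results do not directly cover the handcrafted observation model of Su et al. We have no explicit value for the error floor under general dynamics. We also do not know whether the exponent $1/2$ in Theorem 5 is sharp.
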